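# A Short Proof of the Lower Bound for Quantum Exact Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castro proved that, under any quantum protocol, learning a concept class of general halving dimension $d$ takes at least $\sqrt d/32$ query superpositions. We give a short proof of the stronger bound $d/2$. Once the teacher's answers carry random phases, the classical averaging argument applies to quantum learners, and no distance between superpositions has to be estimated. If only permutation teachers or, for the usual protocols, only involution teachers are admitted, the square root is unavoidable. For that setting an independent short argument gives $\sqrt d/20$. Either bound implies that polynomial quantum query learnability entails polynomial classical query learnability.

## 1 Introduction

Lower bounds for quantum oracle machines usually show that a few oracle calls cannot separate the computations made with different oracles. The hybrid argument of Bennett et al. [8] and the adversary method of Ambainis [2] are the standard tools of this kind.

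Both have been applied to exact learning from membership queries. Servedio and Gortler [11] use the hybrid argument to show that quantum and classical query complexities are polynomially related. Arunachalam and de Wolf [5] derive the same lower bound from the adversary theorem, and sharper relations appear in [3, 4]. Castro [9] treats arbitrary kinds of queries. His main theorem ([9], Theorem 9) says that every concept class $C$ and quantum protocol $P$ satisfy

$$QC(C,P)\ \ge\ \frac{\sqrt{\mathrm{GHdim}(C,P)}}{32},\tag{1}$$

where $QC$ is the quantum query complexity and GHdim is the general halving dimension. He remarks that, for the usual protocols, involution teachers suffice for (1). His proof extends the perturbation theorem of [8] to protocols. It then bounds query magnitudes through a difference matrix and extracts a set of concepts whose final superpositions are too close to be told apart.

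Our first aim is to prove (1) without any perturbation analysis. Section 4.2 does so using the orthonormality of monomials and linearity of expectation, and the resulting bound is linear in GHdim (Theorem 6). Our second aim is to cover the remark on involution teachers. Section 4.3 does so by following one number, the standard deviation of the learner's superposition over the possible targets (Theorem 8). Each section proves (1) without the other, and no result of [9] is assumed. Section 5 draws the conclusion about polynomial learnability (Theorem 10).

The ingredients have earlier sources. Decomposing a computation with random phases into sums of paths is a form of Zhandry's recording technique [15]. Tang and Wright [13] use it to show that amplitude amplification needs inverse oracles. Allen et al. [1] show that fixed unknown phases destroy the speedup for search, and random phase oracles are also studied in [7]. What we add is that these phases are admissible in every quantum protocol, and that they reduce (1) to a classical argument. The corresponding bound for randomized learners goes back to Simon [12]. The standard deviation in Sect. 4.3 is a relative of the sums of squared distances in [14] and [2, Sect. 7], and the one-step estimate used there is that of [8]. The elementary facts on answering schemes and the greedy elimination steps follow [6, 9].

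## 2 Preliminaries

### 2.1 Basic Definitions

Let $B_n$ be the set of Boolean functions on $\{0,1\}^n$. Its elements are *concepts* and its subsets are *concept classes*. Until Sect. 5, $C\subseteq B_n$ is a class with at least two concepts.

Fix finite sets $Q$ of queries and $A$ of answers, and let $S_Q$ and $S_A$ be the Hilbert spaces that have them as orthonormal bases. An *oracle* is a norm-preserving linear map $T:S_Q\to S_A$.

### 2.2 Quantum Computation

The configurations of an oracle quantum machine $L$ form an orthonormal basis of its state space. Each configuration asks one query or none. We write $\Pi_q$ for the projection onto the configurations that ask $q$, and put $\Pi=\sum_q\Pi_q$. A superposition $\phi$ is a *query superposition* if $\Pi\phi\neq0$.

With oracle $T$, the machine $L^T$ starts in a fixed configuration and applies a norm-preserving operator $U_T$ at each step. On a configuration that asks $q$, this operator replaces $|q\rangle$ by $T|q\rangle$ and enters the post-query state. On all other configurations it does not depend on $T$.

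The run finishes when it reaches a superposition of final configurations. An observation then selects one of them, which determines the output. We let final configurations idle by advancing a counter, so a finished run may be observed at any later step.

Quantum networks have a *fixed schedule*: whatever the oracle, queries occur only at $m$ prescribed steps and the observation occurs at a prescribed step. This convention is also implicit in the proof in [9]. We use it only in Lemma 5, and the Appendix removes it.

## 3 Quantum Exact Learning

The definitions in this section are those of [9].

### 3.1 Quantum Protocols

A protocol is a set $P\subseteq Q\times A$ together with a *consistent set* $\sigma_q^a\subseteq B_n$ for each tuple $(q,a)\in P$. For such a tuple, $a$ is a *valid answer* to $q$. The tuple *refutes* $f$ if $f\notin\sigma_q^a$, and $f$ *survives* a set of tuples if none of them refutes it. Two queries are *equivalent* if their valid answers give the same family of consistent sets.

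**Definition 1.** *$P$ is a quantum protocol if:*

1. *for every $q\in Q$ and $f\in B_n$, some valid answer $a$ has $f\in\sigma_q^a$;*
2. *queries with a common valid answer are equivalent;*
3. *$\sigma_q^a\ne\sigma_{q'}^a$ whenever $a$ is valid for two distinct queries $q,q'$.*

### 3.2 Quantum Teachers and Query Complexity

A *quantum teacher* for $f$ is an oracle that maps each $|q\rangle$ to a superposition of valid answers $a$ with $f\in\sigma_q^a$. It is a *permutation teacher* if it maps basis vectors to basis vectors, and an *involution teacher* if $S_Q=S_A$ and $T^2=I$.

A machine $L$ *learns $C$ with $m$ query superpositions* if, for every $f\in C$ and every quantum teacher $T$ for $f$, the run of $L^T$ finishes, contains at most $m$ query superpositions, and outputs a circuit for $f$ with probability at least $2/3$. The least such $m$ is $QC(C,P)$.

### 3.3 Answering Schemes

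**Definition 2.** *An answering scheme is a set $\mathcal T\subseteq P$ with exactly one tuple for each query, in which the tuples of equivalent queries have the same consistent set.*

Thus a scheme is obtained by choosing one consistent set for each equivalence class of queries. Possibly no concept survives the whole scheme.

**Lemma 3.** *Every answering scheme $\mathcal T$ defines an oracle. For each concept $f$ there is a scheme $T_f$ that is a teacher for $f$ and contains every tuple of $\mathcal T$ that does not refute $f$.*

*Proof.* Two distinct queries with the same answer in $\mathcal T$ would be equivalent by requirement 2. Their tuples would then have the same consistent set, against requirement 3. So $\mathcal T$ is injective and extends linearly to an oracle.

To get $T_f$, keep $\mathcal T$ on the classes whose chosen set contains $f$. On each other class choose a set that contains $f$, as requirement 1 allows. $\square$

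Let $QC^*(C,P)$ be the query complexity when the learner only has to work with teachers that are answering schemes. These are permutation teachers, and $QC^*(C,P)\le QC(C,P)$.

In the usual protocols (memberships, equivalences, subsets and so on) they are involution teachers as well. There a query is a pair $(u,w)$, where $u$ is a classical question and $w$ is a bit string. Its answers are $(u,w\oplus r)$, where $r$ encodes the classical reply. The consistent set depends only on $(u,r)$ and, for given $u$, determines $r$. A scheme therefore uses the same $r$ for all $w$, so it is its own inverse.

## 4 The Query Complexity of Exact Learners

### 4.1 The General Halving Dimension

**Definition 4 ([9]).** *$\mathrm{GHdim}(C,P)$ is the least $d$ with the following property: for every $V\subseteq C$ with $|V|\ge2$ and every answering scheme $\mathcal T$, some set of at most $d$ tuples of $\mathcal T$ has at most $|V|/2$ survivors in $V$. It is $\infty$ if there is no such $d$.*

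### 4.2 A Lower Bound for the Quantum Query Complexity

For a classical learner one argues as follows. Run it against $\mathcal T$ and record its queries. If $f$ survives the answers, the same run could have occurred with target $f$, so it is unlikely that $f$ survives without being output. Random phases supply such a record for a quantum learner.

**Lemma 5.** *Let $L$ learn $C$ with $m$ query superpositions. For every $V\subseteq C$ and every answering scheme $\mathcal T$, some set of at most $m$ tuples of $\mathcal T$ has at most $1+|V|/3$ survivors in $V$.*

*Proof.* Choose $z=(z_q)_{q\in Q}$ with independent coordinates, uniform on the unit circle. For an oracle $T$, let $zT$ be the oracle $|q\rangle\mapsto z_q\,T|q\rangle$. If $T$ is a teacher for $f$, so is $zT$.

A computation path of $L^{zT}$ acquires a factor $z_q$ each time it asks $q$. Grouping the paths by the multiset $\alpha$ of queries they ask, we write the final superposition as

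$$\sum_{|\alpha|\le m}z^\alpha\,v_\alpha(T),\qquad z^\alpha=\prod_{q\in\alpha}z_q .$$

The vector $v_\alpha(T)$ depends only on the answers of $T$ to the queries in $\alpha$. For a configuration $c$, put $p_T(\alpha,c)=|\langle c|v_\alpha(T)\rangle|^2$. The monomials $z^\alpha$ are orthonormal, so

$$\sum_\alpha p_T(\alpha,c)=\mathbb E_z\Pr\big[L^{zT}\text{ is observed in }c\big].\tag{2}$$

Summing over $c$ shows that $p_T$ is a probability distribution.

Draw $(\alpha,c)$ from $p_{\mathcal T}$, and let $S$ consist of the at most $m$ tuples of $\mathcal T$ whose queries occur in $\alpha$. Say that $f\in V$ is *missed* if it survives $S$ but $c$ does not output it. When $f$ survives $S$, the teacher $T_f$ of Lemma 3 agrees with $\mathcal T$ on $\alpha$, so $p_{\mathcal T}(\alpha,c)=p_{T_f}(\alpha,c)$. By (2),

$$\Pr[f\text{ is missed}]\ \le\sum_{c\text{ not outputting }f}\ \sum_\alpha p_{T_f}(\alpha,c)\ =\ \mathbb E_z\Pr\big[L^{zT_f}\text{ errs}\big]\ \le\ \frac13 .$$

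Hence some outcome $(\alpha,c)$ misses at most $|V|/3$ concepts. Every survivor of its set $S$ is missed, except possibly the one that $c$ outputs. $\square$

**Theorem 6.** *For every quantum protocol $P$ and concept class $C$,*

$$QC(C,P)\ \ge\ \frac{\mathrm{GHdim}(C,P)}{2}.$$

*In particular, (1) holds.*

*Proof.* Let $m=QC(C,P)$ be finite. We have $\lfloor1+|V|/3\rfloor\le|V|/2$ when $|V|=2$ or $|V|\ge4$, so in these cases $m$ tuples suffice by Lemma 5. When $|V|=3$, the lemma leaves at most two survivors, and a second application leaves at most one. Thus $\mathrm{GHdim}(C,P)\le2m$. $\square$

### 4.3 Permutation and Involution Teachers

The teachers $zT_f$ are in general neither permutations nor involutions. The next argument uses only the teachers $T_f$. It compares their runs with their own average, so the learner is never run against $\mathcal T$.

**Lemma 7.** *Let $m=QC^*(C,P)$ be finite, let $V\subseteq C$ with $|V|\ge2$, and let $\mathcal T$ be an answering scheme. The largest fraction $\gamma$ of $V$ refuted by one tuple of $\mathcal T$ satisfies $400m^2\gamma>1$.*

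*Proof.* Let $f$ be uniform in $V$. For families of vectors indexed by $f$ we use the norm $\|x_f\|_V=(\mathbb E_f\|x_f\|^2)^{1/2}$.

Take a learner $L$ attaining $m$, and write $U=U_{\mathcal T}$ and $U_f=U_{T_f}$. The operator $U_f-U$ has norm at most 2. It vanishes on every configuration except those asking a query whose tuple in $\mathcal T$ refutes $f$. So for a vector $v$ independent of $f$,

$$\|(U_f-U)v\|_V^2\ \le\ 4\sum_{(q,a)\in\mathcal T}\Pr_f[f\notin\sigma_q^a]\,\|\Pi_qv\|^2\ \le\ 4\gamma\|\Pi v\|^2.\tag{3}$$

Let $\phi_f^i$ be the superposition of $L^{T_f}$ at step $i$. Its mean is $\mu^i=\mathbb E_f\phi_f^i$ and its standard deviation is $D_i=\|\phi_f^i-\mu^i\|_V$. The mean minimizes the mean squared distance, so (3) and the triangle inequality give

$$\begin{aligned}D_{i+1}\ \le\ \|U_f\phi_f^i-U\mu^i\|_V\ &\le\ \|U_f(\phi_f^i-\mu^i)\|_V+\|(U_f-U)\mu^i\|_V\\ &\le\ D_i+2\sqrt\gamma\;\mathbb E_f\|\Pi\phi_f^i\|.\end{aligned}$$

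Now $D_0=0$, and $\sum_i\|\Pi\phi_f^i\|\le m$ for each $f$. Thus $D_t\le2m\sqrt\gamma$ at a step $t$ by which all these runs have finished.

Let $G_f$ project onto the configurations that output $f$. These projections are mutually orthogonal and $\|\mu^t\|\le1$. Therefore

$$\sqrt{2/3}\ \le\ \|G_f\phi_f^t\|_V\ \le\ \|G_f\mu^t\|_V+D_t\ \le\ \frac1{\sqrt{|V|}}+2m\sqrt\gamma .$$

The lemma follows because $\sqrt{2/3}-\sqrt{1/2}>1/10$. $\square$

**Theorem 8.** *For every quantum protocol $P$ and concept class $C$,*

$$QC^*(C,P)\ \ge\ \frac{\sqrt{\mathrm{GHdim}(C,P)}}{20}.$$

*Hence (1) holds when only permutation teachers are admitted and, for the usual protocols, when only involution teachers are admitted.*

*Proof.* Let $k=400\,QC^*(C,P)^2$ be finite, and fix $V$ and $\mathcal T$ as in Definition 4. While more than $|V|/2$ concepts survive, there are at least two, so Lemma 7 gives a tuple refuting more than a $1/k$ fraction of them. Since $(1-1/k)^k<1/2$, the process stops after at most $k$ tuples. $\square$

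Both theorems are tight up to constant factors. Take membership queries and the $N=2^n$ point functions. One tuple per point leaves at most one survivor, and each tuple of the scheme that always reports the value 0 refutes one concept. So $N/2\le\mathrm{GHdim}\le N$. Grover's algorithm [10] gives $QC^*=O(\sqrt N)$, while $N/4\le QC\le N$.

This example also bears on the separate upper bound in [9, Theorem 14], which would give $QC=O(n\log n\sqrt N)$. That bound must be read with a restricted class of teachers, such as the standard membership oracle. Its proof turns answers into signs ([9], Lemma 12), which presupposes that the teacher adds no unknown phases. We do not use it.

### 4.4 An Upper Bound for Deterministic Learners

The following is Theorem 11 of [9], for quantum protocols. We include its proof to keep Sect. 5 self-contained.

**Theorem 9.** *If $d=\mathrm{GHdim}(C,P)$ is finite, a deterministic learner learns $C$ with at most $\lceil2d\ln|C|\rceil$ queries.*

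*Proof.* Let $V$ be the set of concepts in $C$ that survive the answers received so far, and suppose $|V|\ge2$. Form a scheme by choosing, for each class of queries, a consistent set with as many members of $V$ as possible. At most $d$ of its tuples together refute at least half of $V$, so one tuple $(q,a)$ refutes at least $|V|/(2d)$ concepts. By the choice of the scheme, every valid answer to $q$ refutes at least as many. The learner asks $q$. After $j$ such queries at most $|C|e^{-j/(2d)}$ concepts remain, and the target is among them. $\square$

## 5 Polynomial Learnability

Now let $C=\bigcup_nC_n$ with $C_n\subseteq B_n$, and fix a quantum protocol for each $n$. As in [9], concepts have lengths, at most $2^s$ concepts have length less than $s$, and the learner receives $n$ and the length $s$ of the target. The next statement contains Theorem 16 of [9].

**Theorem 10.** *If a quantum learner for $C$ uses $q(s,n)$ query superpositions, some deterministic learner uses $O(s\,q(s,n))$ queries. If the quantum learner is only required to work with teachers that are answering schemes, some deterministic learner uses $O(s\,q(s,n)^2)$ queries.*

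*Proof.* Let $C'$ consist of the concepts in $C_n$ of length $s$, so that $|C'|\le2^{s+1}$. If $|C'|\le1$, no query is needed. Otherwise its general halving dimension is at most $2q(s,n)$ in the first case, by Theorem 6, and at most $400q(s,n)^2$ in the second, by Theorem 8. Apply Theorem 9 to $C'$. $\square$

## Appendix: Learners Without a Fixed Schedule

For a quantum Turing machine, the query steps and the running time may depend on the teacher, and nothing is promised about the run against $\mathcal T$. We check that Lemma 5 still holds.

At every step $i$, the superposition of $L^{zT}$ is a polynomial $\phi^i(zT)=\sum_\alpha z^\alpha v^i_\alpha(T)$, where $v_\alpha^i(T)$ depends only on the answers to $\alpha$. Regard non-final configurations as having no output. The proof of Lemma 5 then applies at any step $t$ such that

- (a) all runs $L^{zT_f}$ with $f\in V$ have finished, and
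- (b) $v^t_\alpha(\mathcal T)=0$ whenever $|\alpha|>m$.

We use the fact that a nonzero polynomial is nonzero for almost every $z$.

For (a), fix $f$. The countably many sets $\{z: L^{zT_f}\text{ has finished by step }i\}$ cover all choices of $z$, so one of them has positive measure. For that $i$, the non-final part of $\phi^i(zT_f)$ vanishes identically. Let $t$ be the largest of these steps over $f\in V$.

For (b), we may assume that every set of at most $m$ tuples of $\mathcal T$ has a survivor in $V$, since otherwise the lemma already holds. Step $j$ raises the degree of $\phi^j$ by at most one, and only if $\Pi\phi^j$ is a nonzero polynomial. If (b) fails, the first step $i$ that creates a term of degree $m+1$ has $\Pi v^i_\alpha(\mathcal T)\ne0$ for some $\alpha$ with $|\alpha|=m$.

Let $f\in V$ survive the tuples of $\mathcal T$ on $\alpha$. Then $\Pi v_\alpha^i(T_f)\ne0$ as well. Hence $\Pi\phi^j(zT_f)$ is a nonzero polynomial for $j=i$ and for at least $m$ earlier steps. For almost every $z$, the teacher $zT_f$ therefore causes at least $m+1$ query superpositions, a contradiction.
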